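\documentclass[aps,11pt]{revtex4}
\usepackage{amsmath,amssymb,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1~}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{remark}{\par\noindent\textbf{Remark~}}{\par\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\MC}{\mathrm{MC}}

\begin{document}

\title{On achieving the Matthews--Wehner converse without activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

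\begin{abstract}
Wang, Fang and Tomamichel proved that the Matthews--Wehner meta-converse for classical communication over a finite-dimensional quantum channel is achieved by no-signalling assisted codes that borrow a noiseless bit. We remove this catalyst and determine the exact worst-case cost of doing so.
First, for every such channel, every error tolerance in $[0,1)$ and every integer $m\ge2$, a no-signalling assisted code with $m$ messages exists as soon as the meta-converse, at the same tolerance, permits $m+\frac{1}{4(m-1)}$ messages.
Second, at equal size $m$, these codes retain an explicit fraction $1-\frac{1+o(1)}{16m^2}$ of the success probability of the meta-converse. The previous guarantee was $1-\frac1m$.
Third, as bounds valid for all channels and tolerances, both results are optimal for every integer $m\ge 2$.
For classical-quantum channels it follows that no-signalling assisted codes attain the sphere-packing exponent at every rate between the zero R\'enyi capacity and the capacity, and that the largest zero-error code is given, to within one message at every blocklength, by a power of the semidefinite packing number.
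\end{abstract}

\maketitle

\section{Introduction}

The capacities of a quantum channel for classical messages, with or without shared entanglement, describe the limit of many channel uses and vanishing error~\cite{Holevo,SW,BSST}. At a finite blocklength one asks instead for the largest code whose error stays below a given tolerance. For classical channels the standard upper bound on its size is the hypothesis testing meta-converse of Polyanskiy, Poor and Verd\'u~\cite{PPV}. Matthews~\cite{Matthews} found that this bound is attained when the sender and the receiver share no-signalling (NS) correlations.

For quantum channels the corresponding bound is due to Matthews and Wehner~\cite{MW}. Both this bound and the performance of NS-assisted codes are semidefinite programs (SDPs), but their values can differ~\cite{LM,WXD}. Wang, Fang and Tomamichel~\cite[Theorem~2]{WFT} closed the gap by \emph{activation}: the code borrows a noiseless bit, which is afterwards deducted from the number of bits sent. Duan and Wang~\cite{DuanWang} had used the same device at zero error.

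Much of the asymptotic theory considered in~\cite{WFT} has since been settled. The unassisted capacity obeys a strong converse for every finite-dimensional channel~\cite{CT,BT}, and the second-order term is known under entanglement or NS assistance~\cite{BC}. Less is known about the catalyst. Without it, Oufkir and Berta~\cite{OB} showed that a code with $m$ messages keeps a fraction $1-1/m$ of the success probability of the meta-converse. This may add $1/m$ to the error, so it gives no information about errors below $1/m$. For classical-quantum channels, Oufkir, Tomamichel and Berta~\cite{OTB} proved that activated codes attain the sphere-packing exponent. They removed the catalyst for pure-state channels, for channels of positive zero-error NS-assisted capacity, and above a critical rate, and left the general case open. At zero error, again for classical-quantum channels, Duan and Winter~\cite{DW} reached the meta-converse without a catalyst up to a factor polynomial in the blocklength.

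In Section~\ref{sec:main} we show that the catalyst is worth only a fraction of a single message. If the Matthews--Wehner bound permits $m+\frac1{4(m-1)}$ messages, where $m\ge2$ is an integer, then an NS-assisted code sends $m$ messages with no catalyst and no increase in the error. This holds for every finite-dimensional channel and every tolerance in $[0,1)$. The activated capacity formula of~\cite{WFT} follows as a limit. The same method replaces the factor $1-1/m$ of~\cite{OB} by an explicit factor $1-\frac{1+o(1)}{16m^2}$.

In Section~\ref{sec:opt} we construct classical-quantum channels showing that neither bound can be improved for any integer $m\ge2$. We also show that the constant $1/4$ remains optimal for large $m$ when the tolerance is fixed in advance.

In Section~\ref{sec:app} we turn to memoryless channels. We settle the case left open in~\cite{OTB}, and we replace the polynomial factor in~\cite{DW} by an exponentially small additive term.

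\section{No-signalling assisted codes and the meta-converse}

All Hilbert spaces are finite-dimensional and logarithms are binary. A channel $\cN$ from $A$ to $B$ has Choi matrix $J_\cN=\sum_{ij}\ket i\!\bra j\ox\cN(\ket i\!\bra j)$. A classical-quantum channel $\cW:x\mapsto W_x$ has $J_\cW=\sum_x\proj x\ox W_x$.

An NS-assisted code is a bipartite operation that takes Alice's message and Bob's channel output, returns Alice's channel input and Bob's guess, and cannot signal in either direction. The best average success probability of such a code with $m$ messages is~\cite{LM,WXD}
\begin{equation}\label{eq:NS}
\begin{split}
p_\NS(\cN,m)=\ \underset{\rho_A,\,F_{AB}}{\text{maximize}}&\quad\tr J_\cN F_{AB}\\
\text{subject to}&\quad0\le F_{AB}\le\rho_A\ox\1_B,\quad\tr\rho_A=1,\\
&\quad\tr_AF_{AB}=\1_B/m.
\end{split}
\end{equation}
The meta-converse success probability $p_\MC(\cN,m)$ is the value of the same SDP with the last constraint relaxed to
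\begin{equation}
\tr_AF_{AB}\le\1_B/m.
\end{equation}
We use both programs for all real $m\ge1$. Both values are non-increasing in $m$. For $p_\NS$ this is seen by mixing $F_{AB}$ with $\rho_A\ox\1_B$.

For $\ve\in[0,1)$ and $\Omega\in\{\NS,\MC\}$, put
\begin{equation}
M_\Omega(\cN,\ve):=\max\{m\ge1:\ p_\Omega(\cN,m)\ge1-\ve\}.
\end{equation}
The largest NS-assisted code with error at most $\ve$ has $\lfloor M_\NS(\cN,\ve)\rfloor$ messages. As in the SDPs of~\cite{WFT}, we do not round in the definition $C^{(1)}_\NS(\cN,\ve):=\log M_\NS(\cN,\ve)$. The Matthews--Wehner bound~\cite{MW} is
\begin{equation}\label{eq:R}
R(\cN,\ve)=\log M_\MC(\cN,\ve)=\max_{\rho_A}\min_{\sigma_B}D_H^\ve\big(\rho_A^{1/2}J_\cN\rho_A^{1/2}\,\big\|\,\rho_A\ox\sigma_B\big),
\end{equation}
where $D_H^\ve(\omega\|\tau)=-\log\min\{\tr Q\tau:0\le Q\le\1,\ \tr Q\omega\ge1-\ve\}$. If $\cI_j$ denotes the noiseless classical channel with $j$ symbols, then Theorem~2 of~\cite{WFT} reads
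\begin{equation}\label{eq:act}
\sup_{j\ge1}\big[C^{(1)}_\NS(\cN\ox\cI_j,\ve)-\log j\big]=R(\cN,\ve),\qquad\ve\in(0,1).
\end{equation}

\section{Matthews--Wehner converse via codes without activation}\label{sec:main}

Our main result removes $\cI_j$ from Eq.~\eqref{eq:act}.

\begin{theorem}\label{th:size}
For any quantum channel $\cN$ and any real $m>1$,
\begin{equation}\label{eq:size}
p_\MC\Big(\cN,\,m+\frac1{4(m-1)}\Big)\le p_\NS(\cN,m)\le p_\MC(\cN,m).
\end{equation}
Consequently, if $\ve\in[0,1)$ and $M:=2^{R(\cN,\ve)}\ge2$, then
\begin{equation}\label{eq:f}
M\ \ge\ M_\NS(\cN,\ve)\ \ge\ f(M):=\frac{M+1+\sqrt{M(M-2)}}2\ \ge\ M-\frac1{4M-6}.
\end{equation}
\end{theorem}

Measured in bits, the gap $R-C^{(1)}_\NS$ is therefore $O(4^{-R})$ with a universal constant. To recover Eq.~\eqref{eq:act}, apply the theorem to $\cN\ox\cI_j$. Its meta-converse permits $jM$ messages~\cite[Lemma~4]{WFT}, and $f(jM)/j\to M$ as $j\to\infty$. (The further fact that $j=2$ attains the supremum is proved in~\cite{WFT} and does not follow in this way.)

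The second result compares the two programs at the same size. For $m>1$ define
\begin{equation}\label{eq:gamma}
\gamma(m):=\max_{0\le a\le1/m}g_m(a),\qquad
g_m(a):=a\,\frac{\sqrt{1-a}-\sqrt{1-1/m}}{\sqrt{1-a}+\sqrt{1-1/m}}.
\end{equation}
Since $g_m(a)=a(1/m-a)/(\sqrt{1-a}+\sqrt{1-1/m})^2$, we have
\begin{equation}
\frac1{16m^2}\le\gamma(m)\le\frac1{16m(m-1)}.
\end{equation}

\begin{theorem}\label{th:ratio}
For any quantum channel $\cN$ and any real $m>1$,
\begin{equation}\label{eq:ratio}
p_\NS(\cN,m)\ge\frac{p_\MC(\cN,m)}{1+\gamma(m)}.
\end{equation}
\end{theorem}

For $m=2$ the factor is about $0.975$, compared with $1/2$ in~\cite[Proposition~8]{OB}.

The two theorems have a common proof. Given a feasible $F_{AB}$ for the meta-converse, we must raise its marginal to a multiple of $\1_B$ while keeping $F_{AB}\le\rho_A\ox\1_B$. The constructions in~\cite{WFT,OB} add the tensor product of $\rho_A$ with the missing marginal. They make room for it by using the catalyst or by shrinking $F_{AB}$.

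We argue by separation instead. An obstruction to raising the marginal is a Hermitian operator on $B$. This matches the observation in~\cite[Proposition~3.1]{OTB} that the duals of the two programs differ in whether one variable is Hermitian or positive. To rule out a given obstruction, it is enough to increase the test on its positive eigenspace while controlling the test on the complement. Lemma~\ref{lem:block} solves this problem about two blocks, and Lemma~\ref{lem:complete} carries out the separation.

In both lemmas $m>1$ is fixed and $(c,\nu)$ is either of the pairs
\begin{equation}\label{eq:pairs}
\text{(a)}\quad c=1,\ \ \nu=1+\frac1{4m(m-1)};\qquad\qquad
\text{(b)}\quad c=\frac1{1+\gamma(m)},\ \ \nu=1.
\end{equation}

\begin{lemma}\label{lem:block}
Let $0\le Q\le\1$, let $P$ be a projector on the same space, and let $P^\perp=\1-P$. There is an operator $Q'$ such that
\begin{equation}\label{eq:block}
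cQ\le Q'\le\1,\qquad PQ'P\ge P/m,\qquad P^\perp Q'P^\perp\le\nu\,P^\perp QP^\perp.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=1/m$ and $T=\1-Q$. With respect to the ranges of $P$ and $P^\perp$, write
\begin{equation}
Q=\begin{pmatrix}X&Y\\Y^\dagger&Z\end{pmatrix},\qquad
T=\begin{pmatrix}\1-X&-Y\\-Y^\dagger&\1-Z\end{pmatrix}.
\end{equation}
Let $X_\lambda$ be obtained by applying the function $a\mapsto\max\{a,\lambda\}$ to $X$. In both cases the upper left block of $Q'$ will be $X_\lambda$, which gives the middle inequality in Eq.~\eqref{eq:block}.

\emph{Case (a).} Let $h(a)=(\lambda-a)/(1-a)^2$ for $0\le a<\lambda$, and $h(a)=0$ for $\lambda\le a\le1$. Set
\begin{equation}
S=h(X)\oplus0,\qquad Q'=Q+TST.
\end{equation}
Since $S\ge0$, we have $Q'\ge Q$. Moreover,
\begin{equation}
\|T^{1/2}ST^{1/2}\|=\|S^{1/2}TS^{1/2}\|=\|h(X)(\1-X)\|\le\lambda<1.
\end{equation}
Hence $TST\le T$, that is, $Q'\le\1$. The diagonal blocks of $Q'$ are
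\begin{equation}
X+(\1-X)^2h(X)=X_\lambda\qquad\text{and}\qquad Z+Y^\dagger h(X)Y.
\end{equation}
Positivity of $Q$ implies $Y=X^{1/2}KZ^{1/2}$ for some $K$ with $\|K\|\le1$~\cite[Proposition~1.3.2]{Bhatia}. Thus $Y^\dagger h(X)Y\le\|Xh(X)\|\,Z$. For $0\le a<\lambda$, the arithmetic-geometric mean inequality gives
\begin{equation}
4(1-\lambda)a\,(\lambda-a)\le\big[(1-\lambda)a+(\lambda-a)\big]^2=\lambda^2(1-a)^2.
\end{equation}
Therefore $ah(a)\le\frac{\lambda^2}{4(1-\lambda)}=\nu-1$ on $[0,1]$, and the lower right block of $Q'$ is at most $\nu Z$.

\emph{Case (b).} Let $k(a)=\sqrt{(1-\lambda)/(1-a)}$ for $0\le a<\lambda$, and $k(a)=1$ for $\lambda\le a\le1$. With $L=k(X)\oplus\1$, set
\begin{equation}
Q'=\1-LTL=\begin{pmatrix}X_\lambda&k(X)Y\\Y^\dagger k(X)&Z\end{pmatrix}.
\end{equation}
Clearly $Q'\le\1$, and the lower right block is unchanged. It remains to prove $Q'\ge cQ$. Note that $0<c<1$, and define
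\begin{equation}
N=\frac{k(X)-c\1}{\sqrt{1-c}}\oplus\sqrt{1-c}\,\1,\qquad
\delta(a)=\max\{a,\lambda\}-ca-\frac{a\,(k(a)-c)^2}{1-c}.
\end{equation}
Comparing blocks, we find
\begin{equation}\label{eq:sos}
Q'-cQ=NQN+\big(\delta(X)\oplus0\big).
\end{equation}
For $a\ge\lambda$ we have $\delta(a)=0$. For $a<\lambda$, write $k=k(a)<1$ and substitute $\lambda=1-k^2+k^2a$. Using $1-c=c\gamma(m)$ and $g_m(a)=a\frac{1-k}{1+k}$, we get
\begin{equation}
(1-c)\,\delta(a)=(1-c)(1-k^2)-ca(1-k)^2=c\,(1-k^2)\big[\gamma(m)-g_m(a)\big]\ge0.
\end{equation}
Both terms on the right of Eq.~\eqref{eq:sos} are thus positive semidefinite.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\rho_A$ be a state, and suppose that $0\le F_{AB}\le\rho_A\ox\1_B$ and $\tr_AF_{AB}\le\1_B/(\nu m)$. Then there is an operator $F'_{AB}$ with
\begin{equation}\label{eq:complete}
cF_{AB}\le F'_{AB}\le\rho_A\ox\1_B,\qquad\tr_AF'_{AB}=\1_B/m.
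\end{equation}
\end{lemma}

\begin{proof}
The set $\mathcal K=\{\tr_AF':cF\le F'\le\rho_A\ox\1_B\}$ is nonempty, compact and convex. If it does not contain $\1_B/m$, there is a Hermitian $H$ on $B$ such that
\begin{equation}\label{eq:sep}
\tr(\1_A\ox H)F'<\frac1m\tr H\qquad\text{whenever}\quad cF\le F'\le\rho_A\ox\1_B.
\end{equation}
Let $H=H_+-H_-$ be its decomposition into positive and negative parts. Let $P$ be the tensor product of $\1_A$ with the support projector of $H_+$. Write $F=\rho_A^{1/2}Q\rho_A^{1/2}$, where $Q=\rho_A^{-1/2}F\rho_A^{-1/2}$ and the inverse is taken on the support. Then $0\le Q\le\1$.

Take $Q'$ from Lemma~\ref{lem:block} and put $F'=\rho_A^{1/2}Q'\rho_A^{1/2}$, so that $cF\le F'\le\rho_A\ox\1_B$. The positive operators $\rho_A\ox H_+$ and $\rho_A\ox H_-$ are supported in the ranges of $P$ and $P^\perp$, respectively. Hence Eq.~\eqref{eq:block} gives
\begin{align}
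\tr(\1_A\ox H)F'&=\tr(\rho_A\ox H_+)Q'-\tr(\rho_A\ox H_-)Q'\\
&\ge\frac1m\tr H_+-\nu\tr(\rho_A\ox H_-)Q\\
&=\frac1m\tr H_+-\nu\tr\big[H_-\tr_AF\big]\ \ge\ \frac1m\tr H.
\end{align}
This contradicts Eq.~\eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:size} and~\ref{th:ratio}]
Apply Lemma~\ref{lem:complete} to an optimal solution $(\rho_A,F)$ for $p_\MC(\cN,\nu m)$. The pair $(\rho_A,F')$ is feasible in Eq.~\eqref{eq:NS}, and $J_\cN\ge0$ gives
\begin{equation}
p_\NS(\cN,m)\ge c\,p_\MC(\cN,\nu m).
\end{equation}
Case (b) is Theorem~\ref{th:ratio}. Case (a) is the first inequality in Eq.~\eqref{eq:size}, and the second holds by definition.

For $M\ge2$ we have $f(M)\ge3/2$, and the identity $(M-1)^2-M(M-2)=1$ yields
\begin{equation}\label{eq:inverse}
M-f(M)=\frac1{2\big(M-1+\sqrt{M(M-2)}\big)}=\frac1{4(f(M)-1)}.
\end{equation}
Taking $m=f(M)$ in Eq.~\eqref{eq:size} therefore gives $p_\NS(\cN,f(M))\ge p_\MC(\cN,M)\ge1-\ve$. The last inequality in Eq.~\eqref{eq:f} follows from Eq.~\eqref{eq:inverse} and $\sqrt{M(M-2)}\ge M-2$.
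\end{proof}

\begin{remark}
The operator $F'$ is a solution of the SDP feasibility problem~\eqref{eq:complete}, in which the channel does not appear. In case (a), one code therefore performs at least as well as the test $F$ on all channels simultaneously.
\end{remark}

\section{Optimality of the bounds}\label{sec:opt}

The worst cases for both theorems occur already among classical-quantum channels.

\begin{theorem}\label{th:opt}
The following statements hold, with $\cW$ ranging over classical-quantum channels.
\begin{enumerate}
\item[(i)] For every rational $m\ge3/2$ and every $1\le M<m+\frac1{4(m-1)}$, there is a $\cW$ with $p_\MC(\cW,M)=1$ and $p_\NS(\cW,m)<1$.
\item[(ii)] For every integer $m\ge2$,
\begin{equation}
\inf_\cW\frac{p_\NS(\cW,m)}{p_\MC(\cW,m)}=\frac1{1+\gamma(m)}.
\end{equation}
\item[(iii)] Fix $\ve\in(0,1)$ and $0<b<1/4$. For every sufficiently large integer $m$, there is a $\cW$ with $M_\MC(\cW,\ve)\ge m+b/m$ and $M_\NS(\cW,\ve)<m$.
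\end{enumerate}
\end{theorem}

All three parts use one family of channels. It extends the example with two pure states studied by Duan and Winter~\cite[Section~IV\,D]{DW}.

Take a rational number $\kappa=d/\ell\ge1$, with $d$ and $\ell$ positive integers, and parameters $s,q\in[0,1]$. The output space has an orthonormal basis consisting of vectors $\ket{u_i}$ for $0\le i<\ell$, vectors $\ket{v_j}$ for $j\in\mathbb Z_d$, and an erasure flag $\ket e$. Let $U=\sum_i\proj{u_i}$ and $V=\sum_j\proj{v_j}$. The inputs are the pairs $x=(j,\eta)\in\mathbb Z_d\times\{\pm1\}$. For $t\in[0,1]$, let $\Pi_x^t$ project onto the span of the $\ell$ orthonormal vectors
\begin{equation}
\sqrt t\,\ket{u_i}+\eta\sqrt{1-t}\,\ket{v_{j+i}},\qquad0\le i<\ell.
\end{equation}
The channel $\cW=\cW_{\kappa,s,q}$ has outputs
\begin{equation}
W_x=\frac{1-q}\ell\,\Pi_x^s+q\proj e.
\end{equation}
We write $\Delta(t,z):=\sqrt{(1-s)t}-\sqrt{s(1-z)}$ and $y_+:=\max\{y,0\}$.

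\begin{lemma}\label{lem:example}
Let $\kappa\le M\le\kappa+1$ and $t=1-\kappa/M$. Then
\begin{align}
p_\MC(\cW,M)&\ge(1-q)\big[1-\Delta(t,t)^2\big]+q/M,\label{eq:exMC}\\
p_\NS(\cW,M)&\le(1-q)\big[1-\Delta(t,1/M)_+^2\big]+q/M.\label{eq:exNS}
\end{align}
\end{lemma}

\begin{proof}
For the first bound, let $\rho_A$ be maximally mixed and take
\begin{equation}
F=\frac1{2d}\sum_x\proj x\ox\Big(\Pi_x^t+\frac1M\proj e\Big).
\end{equation}
The average over $\eta$ removes the cross terms, so
\begin{equation}
\tr_AF=t\,U+\frac{1-t}\kappa\,V+\frac1M\proj e\le\frac{\1_B}M.
\end{equation}
Here we used $(1-t)/\kappa=1/M$ and $tM=M-\kappa\le1$. Thus $F$ is feasible, and Eq.~\eqref{eq:exMC} follows from
\begin{equation}\label{eq:overlap}
\frac1\ell\tr\Pi_x^s\Pi_x^t=\big(\sqrt{st}+\sqrt{(1-s)(1-t)}\big)^2=1-\Delta(t,t)^2.
\end{equation}

For the second bound, let $(\rho_A,F)$ be feasible for $p_\NS(\cW,M)$. The operators $F_x=\bra xF\ket x$ satisfy $0\le F_x\le\bra x\rho_A\ket x\1_B$ and $\sum_xF_x=\1_B/M$. For $x=(j,\eta)$, define isometries from $\mathbb C^2$ to $B$ by $E_{x,i}=\ket{u_i}\!\bra0+\eta\ket{v_{j+i}}\!\bra1$, and put
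\begin{equation}
G=\frac1\ell\sum_{x,i}E_{x,i}^\dagger F_xE_{x,i}.
\end{equation}
Then $0\le G\le\1$, and
\begin{equation}
\bra0G\ket0=\frac1M,\qquad\bra1G\ket1\le\frac1\ell\sum_x\tr VF_x=\frac\kappa M=1-t.
\end{equation}
With $\ket\phi=\sqrt s\ket0+\sqrt{1-s}\ket1$, the objective equals $(1-q)\bra\phi G\ket\phi+q/M$. The triangle inequality for the seminorm defined by $\1-G$ gives
\begin{equation}
\sqrt{1-\bra\phi G\ket\phi}\ge\sqrt{1-s}\sqrt{1-\bra1G\ket1}-\sqrt s\sqrt{1-\bra0G\ket0}\ge\Delta(t,1/M),
\end{equation}
which proves Eq.~\eqref{eq:exNS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
(i) By monotonicity we may assume $M\ge m$. Choose $\kappa=m-1/2$, $s=1-\kappa/M$ and $q=0$. Since $m\ge3/2$, we have $\kappa\ge1$, and both $m$ and $M$ lie in $[\kappa,\kappa+1]$. As $\Delta(s,s)=0$, Eq.~\eqref{eq:exMC} gives $p_\MC(\cW,M)=1$. Eq.~\eqref{eq:exNS} at size $m$ gives $p_\NS(\cW,m)<1$, because
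\begin{equation}
\Delta\Big(\frac1{2m},\frac1m\Big)>0\iff s<\frac1{2m-1}\iff M<\frac{(2m-1)^2}{4(m-1)}=m+\frac1{4(m-1)}.
\end{equation}

(ii) Fix a rational $t\in(0,1/m)$, and take $\kappa=m(1-t)$ and $q=0$. Then $1\le\kappa\le m\le\kappa+1$. Put $y=\sqrt{1-t}$ and $z=\sqrt{1-1/m}$, and consider the real vectors
\begin{equation}
\psi=(\sqrt t,\,y),\qquad w=(-z,\,\sqrt t),\qquad\xi=\psi+\frac{\sqrt t}{y+z}\,w.
\end{equation}
Both entries of $\xi$ are positive, so we may choose $s$ with $(\sqrt s,\sqrt{1-s})=\xi/\|\xi\|$. From $\psi\cdot w=\sqrt t\,(y-z)$ and $\|w\|^2=1-y^2+z^2$ we obtain
\begin{equation}
\xi\cdot\psi=1+g_m(t),\qquad\xi\cdot w=\frac{\sqrt t}{y+z}>0,\qquad\|\xi\|^2=1+g_m(t)+(\xi\cdot w)^2.
\end{equation}
Since $\Delta(t,1/m)=\xi\cdot w/\|\xi\|$, Lemma~\ref{lem:example} and Eq.~\eqref{eq:overlap} give
\begin{equation}
\frac{p_\NS(\cW,m)}{p_\MC(\cW,m)}\le\frac{\|\xi\|^2-(\xi\cdot w)^2}{(\xi\cdot\psi)^2}=\frac1{1+g_m(t)}.
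\end{equation}
Now let $t$ tend to a maximizer of $g_m$. The reverse inequality is Theorem~\ref{th:ratio}.

(iii) This part uses $q>0$ and is proved in Appendix~\ref{app:fixed}.
\end{proof}

We can now give the worst case for every value of the meta-converse.

\begin{corollary}
With the infimum taken over all channels $\cN$ and all $\ve\in(0,1)$,
\begin{equation}
\inf\big\{M_\NS(\cN,\ve):\ R(\cN,\ve)\ge\log M\big\}=
\begin{cases}1,&1\le M<2,\\ f(M),&M\ge2.\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Let $M\ge2$. The lower bound follows from Theorem~\ref{th:size}, since $f$ is increasing. The function $m+\frac1{4(m-1)}$ is strictly increasing on $[3/2,\infty)$ and equals $M$ at $m=f(M)$. Thus Theorem~\ref{th:opt}(i) applies to every rational $m>f(M)$. For $0<\ve<1-p_\NS(\cW,m)$, the resulting channel has $R(\cW,\ve)\ge\log M$ and $M_\NS(\cW,\ve)<m$.

For $M<2$, take $\kappa=1$, $q=0$ and $s=1-1/M<1/2$, which is the two-state example of~\cite{DW}. Lemma~\ref{lem:example} gives $p_\MC(\cW,M)=1$. It also gives $p_\NS(\cW,m)<1$ for all $1<m\le2$, because
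\begin{equation}
\Delta(1-1/m,\,1/m)=\sqrt{1-1/m}\,\big(\sqrt{1-s}-\sqrt s\big)>0.
\end{equation}
Choose $\ve$ as before and let $m$ tend to $1$.
\end{proof}

\section{Applications to memoryless channels}\label{sec:app}

\subsection{Reliability function without activation}

For a channel $\cN$, a rate $r>0$ and $\Omega\in\{\NS,\MC\}$, define
\begin{equation}\label{eq:E}
E_\Omega(r):=\liminf_{n\to\infty}-\frac1n\log\Big[1-p_\Omega\big(\cN^{\ox n},\lceil2^{nr}\rceil\big)\Big].
\end{equation}
For a classical-quantum channel $\cW$ and $0<\alpha<1$, let
\begin{equation}
C_\alpha(\cW)=\sup_p\inf_\sigma\sum_xp(x)\,\frac{\log\tr W_x^\alpha\sigma^{1-\alpha}}{\alpha-1}.
\end{equation}
Its limits at the endpoints are the zero R\'enyi capacity $C_0(\cW)$ and the capacity $C_1(\cW)=C(\cW)$. The sphere-packing exponent is
\begin{equation}
E_{\rm sp}(r)=\sup_{0<\alpha\le1}\frac{1-\alpha}\alpha\big(C_\alpha(\cW)-r\big).
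\end{equation}
Oufkir, Tomamichel and Berta~\cite[Theorem~4.1 and Eq.~(34)]{OTB} proved that
\begin{equation}\label{eq:OTB}
\lim_{n\to\infty}-\frac1n\log\big[1-p_\MC(\cW^{\ox n},2^{nr})\big]=E_{\rm sp}(r),\qquad C_0(\cW)<r<C(\cW).
\end{equation}

\begin{corollary}
For any quantum channel, $E_\NS(r)=E_\MC(r)$ at every $r>0$ where $E_\MC$ is right-continuous, and hence at all but countably many rates. For any classical-quantum channel $\cW$ and every $r\in(C_0(\cW),C(\cW))$, the limit in Eq.~\eqref{eq:E} exists for NS-assisted codes and
\begin{equation}
E_\NS(r)=E_{\rm sp}(r).
\end{equation}
\end{corollary}

\begin{proof}
Let $r'>r>0$ and $m_n=\lceil2^{nr}\rceil\ge2$. For large $n$ we have $m_n+1/4\le2^{nr'}$, so Theorem~\ref{th:size} gives
\begin{equation}\label{eq:squeeze}
p_\MC(\cN^{\ox n},2^{nr'})\le p_\NS(\cN^{\ox n},m_n)\le p_\MC(\cN^{\ox n},m_n)\le p_\MC(\cN^{\ox n},2^{nr}).
\end{equation}
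Hence $E_\MC(r')\le E_\NS(r)\le E_\MC(r)$. This proves the first claim, as $E_\MC$ is monotone. For the second, $E_{\rm sp}$ is convex and finite on $(C_0(\cW),C(\cW))$, and so it is continuous there. Combine Eqs.~\eqref{eq:OTB} and~\eqref{eq:squeeze} and let $r'$ decrease to $r$.
\end{proof}

\subsection{Zero-error codes at finite blocklength}

Let $\cW$ be a classical-quantum channel and let $P_x$ be the support projector of $W_x$. The semidefinite packing number is
\begin{equation}
\mathsf A=\max\Big\{\sum_xw_x:\ w_x\ge0,\ \sum_xw_xP_x\le\1\Big\}.
\end{equation}
Duan and Winter~\cite[Theorems~1 and~4]{DW} showed that $\mathsf A^n/\mathrm{poly}(n)\le M_\NS(\cW^{\ox n},0)\le\mathsf A^n$.

\begin{corollary}
For any classical-quantum channel $\cW$ and every $n$ with $\mathsf A^n\ge2$,
\begin{equation}
\mathsf A^n-\frac1{4\mathsf A^n-6}\le M_\NS(\cW^{\ox n},0)\le\mathsf A^n.
\end{equation}
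For every $n\ge1$, the largest zero-error NS-assisted code has $\lfloor\mathsf A^n\rfloor$ or $\lfloor\mathsf A^n\rfloor-1$ messages.
\end{corollary}

\begin{proof}
For optimal weights $w_x$, put $\rho_A=\mathsf A^{-1}\sum_xw_x\proj x$ and $F=\mathsf A^{-1}\sum_xw_x\proj x\ox P_x$. The pair $(\rho_A^{\ox n},F^{\ox n})$ shows that $M_\MC(\cW^{\ox n},0)\ge\mathsf A^n$. The lower bound now follows from Theorem~\ref{th:size} and the monotonicity of $f$, and the upper bound is that of~\cite{DW}. The two differ by at most $1/2$. If $\mathsf A^n<2$, the largest code has exactly one message.
\end{proof}

\begin{remark}
Theorems~5 and~7 of~\cite{WFT} give meta-converses for unassisted codes. They replace $\rho_A\ox\sigma_B$ in Eq.~\eqref{eq:R} by $\rho_A^{1/2}J_\cM\rho_A^{1/2}$, where $\cM$ ranges over a set of completely positive maps that contains the constant channels, and all outputs of each $\cM$ are bounded by some state $\sigma$.

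For a classical-quantum channel we may dephase $A$ in both SDPs and take $F=\sum_x\proj x\ox F_x$. Then $\tr J_\cM F\le\tr[\sigma\tr_AF]$, so these meta-converses equal $R$. Also $0\le F^{T_B}\le\rho_A\ox\1_B$, which is the condition for the code to preserve positivity of the partial transpose (PPT)~\cite{WXD}. On these channels, therefore, Theorems~\ref{th:size}, \ref{th:ratio} and~\ref{th:opt} also give the exact worst-case gap between the unassisted meta-converses and codes that are both NS and PPT-preserving. We make no such claim for general channels, since the proof of Lemma~\ref{lem:block} does not control partial transposes.
\end{remark}

\appendix

\section{Optimality at a fixed error tolerance}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{th:opt}(iii)]
Choose $\theta$ with $4b<\theta<1$. For a large integer $m$, set
\begin{equation}
\kappa=m-\frac12,\qquad M=m+\frac bm,\qquad s=\frac{\theta^2}{2m}.
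\end{equation}
Both $m$ and $M$ lie in $[\kappa,\kappa+1]$, and
\begin{equation}
t:=1-\frac\kappa M=\frac1{2m}\Big(1+\frac{2b}m+O(m^{-2})\Big).
\end{equation}
Let $\Delta_1=\Delta(t,t)$ and $\Delta_2=\Delta\big(\frac1{2m},\frac1m\big)$. Expanding the square roots gives
\begin{align}
\sqrt{2m}\,\Delta_1&=\sqrt{1-s}\,\Big(1+\frac bm\Big)-\theta\Big(1-\frac1{4m}\Big)+O(m^{-2}),\\
\sqrt{2m}\,\Delta_2&=\sqrt{1-s}-\theta\Big(1-\frac1{2m}\Big)+O(m^{-2}).
\end{align}
Both expressions equal $1-\theta+O(1/m)$, so they are positive for large $m$. The second exceeds the first by $(\theta/4-b)/m+O(m^{-2})$. Hence
\begin{equation}\label{eq:diff}
\Delta_2^2-\Delta_1^2=\frac{(1-\theta)(\theta/4-b)}{m^2}+O(m^{-3}).
\end{equation}
Now take
\begin{equation}
q=\frac{\ve-\Delta_1^2}{1-\Delta_1^2-1/M},\qquad\text{so that}\qquad(1-q)(1-\Delta_1^2)+\frac qM=1-\ve.
\end{equation}
As $m\to\infty$ we have $q\to\ve$, so $q\in(0,1)$ for large $m$. For $\cW=\cW_{\kappa,s,q}$, Lemma~\ref{lem:example} gives $p_\MC(\cW,M)\ge1-\ve$ and
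\begin{equation}
p_\NS(\cW,m)\le1-\ve-(1-q)(\Delta_2^2-\Delta_1^2)+q\Big(\frac1m-\frac1M\Big).
\end{equation}
The last term is $O(m^{-3})$. By Eq.~\eqref{eq:diff}, the right side is therefore less than $1-\ve$ for all large $m$. Thus $M_\MC(\cW,\ve)\ge m+b/m$ and $M_\NS(\cW,\ve)<m$.
\end{proof}

\end{document}
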